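# The Limits of Mutual Information Surprise: How Fast May a Well-Regulated System Drift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mutual Information Surprise asks an autonomous system to tolerate drift in its input-output distribution and to react only when the mutual information changes. We determine when this is possible. Suppose there are $K$ input-output pairs, the distribution moves by at most $\Delta$ per step in total variation, and its constant mutual information is wanted to accuracy $\varepsilon$. Up to $\Delta\asymp\varepsilon^2\log K/K$, drift is free: the stationary sample size $K/(\varepsilon\log K)$ is necessary and sufficient. The sample size then grows as $\exp(\Theta(K\Delta/\varepsilon^2))$. It becomes infinite at the critical rate $\varepsilon/\sqrt K$, which we locate up to logarithmic factors. Above that rate, a system whose mutual information changes can produce data with exactly the same law as one whose mutual information is constant. We also give a test sequence that is valid under drift, and we show that feedback from past observations lowers the critical rate to order $1/K$ at fixed accuracy.

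## 1 Introduction

In August 2025, Wang, Zeng, Liu and Ding [1] proposed a new criterion for when a machine should be surprised. An autonomous system keeps moving its sensors and changing its experiments, so a change in its data distribution is routine. They therefore called a system *well-regulated* if the mutual information between its input and output stays constant while the joint distribution evolves. A departure from this state is a Mutual Information Surprise (MIS).

Can the data reveal such a departure? Mutual information is a nonlinear property of the current distribution, and each distribution is observed only once. A short window contains too few observations. A long window mixes different distributions, and the mixture may have an unrelated mutual information. Some restriction on the drift is needed, because every data sequence can be explained by a sequence of point masses, all with zero mutual information.

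This paper finds the necessary restriction. With $K$ possible input-output pairs, a stationary system needs about $K/\log K$ observations. One might expect the problem to become impossible once the distribution can be replaced faster than that. In fact, the mutual information remains recoverable, at an exponential price, until the replacement time falls to about $\sqrt K$. Beyond that point even an infinite record does not determine it.

Section 2 reviews what is known. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

## 2 Current Guarantees and Their Limitations

We first fix notation. The input and output alphabets have sizes $a,b\ge2$, and

$$K=ab,\qquad \ell=\log K .$$

Logarithms are natural. We write $H$ for entropy, $h$ for binary entropy, $I(P)$ for the mutual information of a joint distribution $P$, and $\mathrm{TV}$ for total variation distance. The letters $c,C$ denote positive universal constants that may change between occurrences. The symbol $\asymp$ means equality up to such constants.

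### The Family of Stationary Guarantees

For i.i.d. data, the plug-in entropy estimator needs a sample size linear in $K$ [2]. Valiant and Valiant [3] showed that order $K/\log K$ is necessary and sufficient at fixed accuracy. Wu and Yang [4] and Jiao et al. [5] obtained the sharp rate $K/(\varepsilon\ell)+\ell^2/\varepsilon^2$. Canonne et al. [6] detect a difference in entropy with fewer samples, under the null hypothesis that the two distributions are identical. These results do not cover a moving distribution.

The test sequence in [1] is centered at $\log(n+m)-\log n$. That value comes from the regime in which no symbol repeats. There the plug-in estimate equals $\log n$ for every distribution, so it does not measure the system's mutual information.

### The Family of Drift Guarantees

A bound on total variation per step is a standard model of drift [7]. Mazzetto and Upfal [8] showed that the minimax error for learning the current distribution is of order $(K\Delta)^{1/3}$, so accurate tracking ends at $\Delta\asymp1/K$. Garg et al. [9] allow non-identical sources, but test properties of their average. Gokhale et al. [10] track functionals of slowly varying objects, but may query each object many times.

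### Reflection

To our knowledge, no earlier result identifies the drift rate at which entropy or mutual information ceases to be recoverable from one observation per step.

Several of our tools have predecessors. Our estimator smooths a close relative of Schürmann's entropy estimator [11]. The smoothing is of Mittag-Leffler type and follows the spirit of the smoothed Good–Toulmin estimator of Orlitsky, Suresh and Wu [12]. Lower bounds by moment matching are standard [3, 4]. Nodes at the squares appear in Špalek's dual polynomial [13], and Bun, Kothari and Thaler [14] found a $\sqrt K$ degree barrier for entropy in query complexity. Removing exponentially small errors by a signed correction is also familiar there [15]. Our main additions are a bias bound that survives drift and a construction that keeps mutual information exactly constant along a slowly moving path.

## 3 Mutual Information Surprise under Drift

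### 3.1 The Price of Drift

A *system* is a sequence of joint distributions $P_1,P_2,\dots$. As in [1], its observations $z_t=(x_t,y_t)\sim P_t$ are independent.

**Definition 1.** A system is *$\Delta$-drifting* if $\mathrm{TV}(P_t,P_{t+1})\le\Delta$ for all $t$. It is *well-regulated* if $I(P_t)$ does not depend on $t$. We call this common value its *level*.

**Definition 2.** Let $n^*(\varepsilon,\Delta)$ be the least $n$ for which some estimator based on $z_1,\dots,z_n$ is within $\varepsilon$ of the level, with probability at least $2/3$, for every well-regulated $\Delta$-drifting system. Set $n^*=\infty$ if there is no such $n$.

The function $n^*$ is nondecreasing in $\Delta$. Throughout the paper we work in the following large-alphabet regime.

**Assumption 1.** $K$ exceeds a universal constant, and $K^{-1/5}\le\varepsilon\le1/2000$.

**Theorem 1.** *There are universal constants $c_0,C_0>0$ such that the following hold.*

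1. *If $0\le\Delta\le c_0\varepsilon^2\ell/K$, then*
$$n^*\asymp \frac{K}{\varepsilon\ell}.$$
2. *If $c_0\varepsilon^2\ell/K\le\Delta\le\varepsilon^2/(\sqrt K\ell^2)$, then*
$$\log n^*\asymp \frac{K\Delta}{\varepsilon^2}.$$
3. *If $\Delta\le\varepsilon/(\sqrt K\ell^2)$, then $n^*<\infty$. If $\Delta\ge C_0\varepsilon\ell^2/\sqrt K$, then $n^*=\infty$.*

At fixed accuracy, polynomially many observations suffice exactly when $\Delta=O(\log K/K)$. The third part says that, up to logarithmic factors, the smallest identifiable change in mutual information is $\Delta\sqrt K$.

For example, at $\Delta=K^{-2/3}$ the distribution can be replaced every $K^{2/3}$ steps, long before a stationary estimator has enough data. The level is still recoverable at fixed accuracy, and this takes $\exp(\Theta(K^{1/3}))$ observations.

### 3.2 Bounding MIS under Drift

The estimator uses a block length $L$ and a parameter $\xi\ge1$. Put $\alpha=1-1/\ell$, let $\gamma_E$ be Euler's constant, and define

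$$
g_\xi(N)=\sum_{j=2}^N\binom Nj\frac{2(-1)^j\xi^{j-1}}{(j-1)\,\Gamma(3+\alpha(j-1))}-\kappa N,
\qquad
\kappa=\log\xi-\alpha\left(\tfrac32-\gamma_E\right)+\gamma_E-1 .
$$

If a block has symbol counts $N_z$, its entropy estimate is

$$\hat H=\log L-\frac1L\sum_z g_\xi(N_z). \tag{1}$$

Its mutual information estimate is $\hat H(x)+\hat H(y)-\hat H(x,y)$.

For an interval $T$ made of whole blocks, let $\hat I_T$ be the average of the block estimates, and let $\bar I_T$ be the average of $I(P_t)$ over $t\in T$. We compare $m$ new observations with $n$ old ones through

$$\mathrm{MIS}_{n,m}=\hat I_{(n,n+m]}-\hat I_{(0,n]} .$$

**Theorem 2.** *There is a universal $c_1>0$ with the following property. Let $L\Delta\le1$ and $1\le\xi\le\min\{K,c_1L/\ell^3\}$, and put*

$$B=3L\Delta+\frac CL\left(\frac K\xi+\ell\right).$$

*For every $\Delta$-drifting system, with probability at least $1-\rho$, simultaneously for all positive multiples $n,m$ of $L$,*

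$$
\left|\mathrm{MIS}_{n,m}-\bigl(\bar I_{(n,n+m]}-\bar I_{(0,n]}\bigr)\right|
\le 2B+Ce^{C\xi}\log(2L)\sqrt{\Bigl(\frac1n+\frac1m\Bigr)\log\frac{n+m}\rho}.
$$

Suppose an alarm is raised whenever $|\mathrm{MIS}_{n,m}|$ exceeds the right side. A well-regulated system then has probability at most $\rho$ of ever raising one. A change in average mutual information larger than twice the right side is detected with probability at least $1-\rho$. The same bound holds for $H(x)$, $H(y)$ and $H(y\mid x)$, which the reaction policy of [1] uses to diagnose a surprise.

The reason for the $\sqrt K$ threshold is visible here. At fixed accuracy, the bias requires $L\lesssim1/\Delta$ and $\xi\gtrsim K/L$. The estimator tolerates $\xi$ almost as large as $L$. These conditions are compatible until $L\approx\sqrt K$.

### 3.3 What Can No Test Tell Us?

A *random system* is a random sequence $(P_t)$ drawn before sampling begins. Given that sequence, the observations are independent.

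**Theorem 3.** *Write $D=K\Delta/\varepsilon^2$. In each case below, for every integer $t_0$, there are numbers $I_0,L$ and two random systems that are $\Delta$-drifting at every step. The first has $I(P_t)=I_0$ for all $t$. The second has*

$$I(P_t)=I_0\quad(t\le t_0),\qquad I(P_t)=I_0+3\varepsilon\quad(t\ge t_0+L).$$

1. *If $\Delta\ge C_0\varepsilon\ell^2/\sqrt K$, then $L\le\sqrt K$, and the two infinite observation sequences have the same law.*
2. *If $C\ell\le D\le\sqrt K/\ell^2$, then $L\le C\varepsilon/\Delta$, and the laws of the first $n$ observations are within total variation distance $ne^{-cD}$.*

In the first case, take any alarm rule whose false alarm probability is at most $\rho$ on every well-regulated $\Delta$-drifting system. On some system whose mutual information rises permanently by $3\varepsilon$, that rule also has probability at most $\rho$ of ever raising an alarm.

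### 3.4 Reaction and the Cost of Feedback

A system that reacts to its data does not have independent observations. In a *feedback system*, $P_t$ is a function of $z_1,\dots,z_{t-1}$ and is the conditional law of $z_t$. Both the input distribution and the response may depend on the past. We require the drift bound, and one fixed level, along every history. Let $n^*_{\rm fb}$ be the corresponding sample size.

**Theorem 4.** *If $\Delta\le c\varepsilon^2/(K\log(1/\varepsilon))$, then $n^*_{\rm fb}\le CK\ell^2\varepsilon^{-3}\log(1/\varepsilon)$, and averaging plug-in estimates over blocks attains this bound. If $\Delta\ge9/K$, then $n^*_{\rm fb}=\infty$.*

Feedback therefore removes the exponential phase. Table 1 compares the two settings.

**Table 1.** Observations needed at a fixed small accuracy.

| Drift per step | Independent observations | Feedback |
|---|---|---|
| $\Delta\ll1/K$ | $\Theta(K/\ell)$ | $O(K\ell^2)$ |
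| $9/K\le\Delta\ll\ell/K$ | $\Theta(K/\ell)$ | $\infty$ |
| $\ell/K\ll\Delta\ll1/(\sqrt K\ell^2)$ | $e^{\Theta(K\Delta)}$ | $\infty$ |
| $\Delta\gg\ell^2/\sqrt K$ | $\infty$ | $\infty$ |

## 4 Conclusion

We asked how fast a well-regulated system may drift while changes in its mutual information remain detectable. Drift is free up to order $\varepsilon^2\log K/K$ and exponentially expensive beyond it. Detection becomes impossible near $\varepsilon/\sqrt K$, and much earlier under feedback.

Our two bounds on the critical rate differ by a factor of order $\log^4K$. For $\Delta$ between $\varepsilon^2/(\sqrt K\ell^2)$ and $\varepsilon/(\sqrt K\ell^2)$, we prove finiteness without determining the order of $\log n^*$. The estimators use a known upper bound on the drift, and we have not optimized the constants or evaluated them numerically.

## Appendix

The first two sections prove Theorem 2 and the upper bounds in Theorem 1. The next three construct indistinguishable systems and prove Theorem 3 and the lower bounds. The last section proves Theorem 4.

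## Proof of Theorem 2

Marginals of a $\Delta$-drifting system are also $\Delta$-drifting. It therefore suffices to analyze (1) on an alphabet of size at most $K$.

**Lemma 1.** *If $P_1,\dots,P_L$ are $\Delta$-drifting, then $\sum_z\max_tP_t(z)\le1+L\Delta$. Their average $\bar P$ satisfies*

$$0\le H(\bar P)-\frac1L\sum_tH(P_t)\le L\Delta .$$

*Proof.* Sum the inequality $\max_tP_t(z)\le P_1(z)+\sum_{t<L}(P_{t+1}(z)-P_t(z))_+$ over $z$. Normalizing the maximum gives a distribution $Q$ with

$$P_t\le(1+L\Delta)Q\quad\text{for all }t. \tag{2}$$

Hence $H(\bar P)\le\sum_z\bar P(z)\log(1/Q(z))\le L^{-1}\sum_tH(P_t)+L\Delta$. The lower bound is concavity of entropy. ∎

**An integral representation.** For $R\ge1$, let $\mathcal C_R$ be the upward contour that follows the imaginary axis for $|\sigma|\ge R$ and the right half of the circle $|\sigma|=R$. Let $F$ be analytic on $\operatorname{Re}\zeta>0$, with $F(\zeta)=O(1/|\zeta|)$ near zero. Define

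$$\mathcal LF=\frac1{\pi i}\int_{\mathcal C_R}F(\xi\sigma^{-\alpha})\,e^\sigma\sigma^{-3}\,d\sigma .$$

By Cauchy's theorem, this does not depend on $R$, and the contour may be replaced by the line $\operatorname{Re}\sigma=R$. On all these contours $\int|\sigma|^{-2}|d\sigma|\le C$, and $\zeta=\xi\sigma^{-\alpha}$ satisfies

$$|\zeta|\le\xi R^{-\alpha},\qquad \operatorname{Re}\zeta\ge\gamma|\zeta|,\qquad\text{where }\gamma=\cos(\alpha\pi/2)\ge1/\ell .$$

We will also use that $y^{1/\alpha}\le Cy$ for $1\le y\le K^2$.

Laplace's formula $\frac1{2\pi i}\int e^\sigma\sigma^{-s}d\sigma=1/\Gamma(s)$, for $s>1$, gives

$$\mathcal L(\zeta^y)=\frac{2\xi^y}{\Gamma(3+\alpha y)}\qquad(y\ge-1).$$

Thus $\mathcal L1=1$. Differentiating at $y=0$ gives $\kappa=\mathcal L(\log\zeta)+\gamma_E-1$. The binomial theorem gives

$$g_\xi(N)=\mathcal LF_N-\kappa N,\qquad F_N(\zeta)=\int_0^\zeta\frac{(1-u)^N-1+Nu}{u^2}\,du .$$

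The next lemma is the key estimate.

**Lemma 2.** *Let $N$ be a sum of independent Bernoulli variables with means $p_t$. Put $\lambda=\sum_tp_t$ and $M=\max_tp_t$. If $1\le\xi\le K$ and $\xi M^2\le c\lambda/\ell^3$, then*

$$|\mathbb Eg_\xi(N)-\lambda\log\lambda|\le C(1/\xi+\ell M).$$

*Proof.* The case $\lambda=0$ is trivial. Otherwise let $\Phi(u)=\mathbb E(1-u)^N=\prod_t(1-up_t)$. Write $\mathbb EF_N=F+E$, where

$$F(\zeta)=\int_0^\zeta\frac{e^{-\lambda u}-1+\lambda u}{u^2}\,du,\qquad E(\zeta)=\int_0^\zeta\frac{\Phi(u)-e^{-\lambda u}}{u^2}\,du .$$

**Step 1. The Poisson term.** For $\operatorname{Re}\zeta>0$,

$$F(\zeta)=\lambda\bigl(\log(\lambda\zeta)+\gamma_E-1\bigr)+\int_\zeta^\infty\frac{1-e^{-\lambda u}}{u^2}\,du,$$

where the integral follows the ray through $\zeta$. Indeed, the two sides have the same derivative. Both tend to zero as $\zeta\downarrow0$, because $\int_y^\infty(1-e^{-v})v^{-2}dv=1-\gamma_E-\log y+o(1)$ as $y\downarrow0$.

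The integral along the ray has modulus at most $2/|\zeta|$. Using $\mathcal C_1$, we obtain

$$|\mathcal LF-\lambda\log\lambda-\kappa\lambda|\le C/\xi .$$

**Step 2. The error near the origin.** Suppose $\operatorname{Re}u\ge\gamma|u|$ and $|u|\le\gamma/M$. Then $|1-up_t|^2\le1-\gamma p_t|u|$. So both $1-up_t$ and $e^{-up_t}$ have modulus at most $e^{-\gamma p_t|u|/2}$. They differ by at most $|u|^2p_t^2/2$. Replacing the factors of $\Phi$ one at a time gives

$$|E'(u)|\le M\lambda e^{-\gamma\lambda|u|/2},\qquad\text{and hence}\qquad |E(u)|\le2M/\gamma . \tag{3}$$

**Step 3. The choice of contour.** If $\xi\le\gamma/M$, then (3) applies on $\mathcal C_1$ and gives $|\mathcal LE|\le CM/\gamma$.

Otherwise put $r=\gamma/M$ and $R=(\xi/r)^{1/\alpha}$, so that (3) applies on $\mathcal C_R$. For small enough $c$, the hypothesis gives

$$R\le C\xi M/\gamma\le\gamma\lambda r/4 .$$

On the straight parts of $\mathcal C_R$ we have $|e^\sigma|=1$ and $|E(\zeta)-E(r)|\le4M/\gamma$. On the semicircle we have $|\zeta|=r$. Integrating (3) along the arc from $r$ to $\zeta$ gives

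$$|e^\sigma|\,|E(\zeta)-E(r)|\le 2M\lambda r\,e^{R-\gamma\lambda r/2}\le2M\lambda r\,e^{-\gamma\lambda r/4}\le4M/\gamma .$$

Since $\mathcal LE=E(r)+\mathcal L(E-E(r))$, we again get $|\mathcal LE|\le CM/\gamma\le C\ell M$. ∎

**Expectation of the test statistic.** Fix a block and a symbol $z$, and let $p_t=P_t(z)$. The drift bound keeps $p_t\ge M/2$ for at least $\min\{L,M/(2\Delta)\}$ times in the block. Therefore, if $M>0$,

$$\frac\lambda{M^2}\ge\min\Bigl\{\frac L{2M},\frac1{4\Delta}\Bigr\}\ge\frac L4 . \tag{4}$$

For small enough $c_1$, Lemma 2 thus applies to every symbol. We have $H(\bar P)=\log L-L^{-1}\sum_z\lambda_z\log\lambda_z$, and $\sum_zM_z\le2$ by Lemma 1. Summing over the symbols and the three entropies, and using Lemma 1 again, gives

$$|\mathbb E\hat I_T-\bar I_T|\le B. \tag{5}$$

**Variation of the test statistic.** Differentiation verifies that

$$F_{N+1}(\zeta)-F_N(\zeta)=\sum_{j=1}^N\frac{1-(1-\zeta)^j}{j}.$$

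Use the line $\operatorname{Re}\sigma=R=\xi^{1/\alpha}\le C\xi$. Concavity of $\log\cos$ gives $\operatorname{Re}(\sigma^\alpha)\ge(\operatorname{Re}\sigma)^\alpha$. Hence $\operatorname{Re}(1/\zeta)\ge1$, which implies $|1-\zeta|\le1$. It follows that

$$|g_\xi(N+1)-g_\xi(N)|\le Ce^{C\xi}\log(N+2).$$

Changing one observation therefore changes $\hat I_T$ by at most $Ce^{C\xi}\log(2L)/|T|$.

McDiarmid's inequality [16] states that a function of independent variables with coordinate differences at most $d_i$ deviates from its mean by more than $u$ with probability at most $2\exp(-2u^2/\sum_i d_i^2)$. Apply it to $\mathrm{MIS}_{n,m}$ with failure probability $\rho/(n+m)^3$. These probabilities sum to less than $\rho$. Together with (5), this proves Theorem 2. ∎

## Proof of the Upper Bounds in Theorem 1

By (5) and McDiarmid's inequality, with probability at least $2/3$ the estimate $\hat I_{(0,n]}$ differs from the level by at most

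$$B+Ce^{C\xi}\log(2L)/\sqrt n . \tag{6}$$

Choose

$$L=\Bigl\lfloor\min\Bigl\{\frac{\varepsilon}{12\Delta},\frac{C_2K}{\varepsilon\ell}\Bigr\}\Bigr\rfloor,\qquad \xi=\frac{C_1K}{\varepsilon L},\qquad c_0=\frac1{12C_2}.$$

In all three parts, $L\ge\sqrt K$ and $1\le\xi\le K$ for large $K$. Fix $C_1$ large enough that $B\le\varepsilon/2$.

**Part 1.** Here $L\asymp K/(\varepsilon\ell)$ and $\xi\le2C_1\ell/C_2$, so the conditions of Theorem 2 hold. Fix $C_2$ large enough that $e^{C\xi}\le K^{1/4}$. With $n=L$, the second term of (6) is at most $C\ell^{3/2}K^{-1/4}\sqrt\varepsilon\le\varepsilon/2$.

**Part 2.** Here $L\ge\sqrt K\ell^2$ and $\xi\asymp D=K\Delta/\varepsilon^2\le\sqrt K/\ell^2$, so the conditions of Theorem 2 again hold. Take $n=L\lceil Ce^{2C\xi}\ell^2/\varepsilon^2\rceil$. Then (6) is at most $\varepsilon$, and $\log n\le C(D+\ell)\le CD$.

**Part 3.** By monotonicity we may take $\Delta=\varepsilon/(\sqrt K\ell^2)$. Then $L\asymp\sqrt K\ell^2$ and $\xi\Delta\asymp\ell^{-4}$. By the first inequality in (4), Lemma 2 still applies to symbols with $M\le2L\Delta$. We suppress the other symbols using a further $S=\lceil1/\Delta\rceil$ observations after each block.

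Number these extra times $1,\dots,S$, so that time $0$ is the last time of the block. With $\eta=1/250$, define for each symbol $z$

$$W=\prod_{s=1}^S\Bigl(1-\frac{\eta\,\mathbf 1\{z_s=z\}}{s\Delta}\Bigr).$$

Its mean is $\bar W=\prod_s(1-u_s)$, where $u_s=\eta p_s/(s\Delta)$.

**Lemma 3.** *With $v=p_0/\Delta$, we have $|\bar W|\le2e^{-\eta v}$ and $|1-\bar W|\le3\sum_su_s$.*

*Proof.* The drift bound gives $|u_s-\eta v/s|\le\eta$. Thus $u_s\in[0,1]$ for $s\ge2\eta v$. If $2\eta v\le1$, then $|\bar W|\le1\le2e^{-\eta v}$.

Now suppose $2\eta v>1$. A factor with $s<2\eta v$ has modulus at most $2\eta v/s$. These factors therefore contribute at most $e^{2\eta v}$. Since $\lceil2\eta v\rceil\le4\eta v$ and $v\le S$,

$$\sum_{2\eta v\le s\le v}u_s\ge\eta v\Bigl(\log\frac1{4\eta}-1\Bigr)\ge3\eta v .$$

So the remaining factors contribute at most $e^{-3\eta v}$. This proves the first bound.

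If $\sum_su_s\le1$, then $0\le1-\bar W\le\sum_su_s$. Otherwise the second bound follows from $|\bar W|\le2$. ∎

Put $\xi'=\sqrt K/\ell^2$. By (4), Lemma 2 with parameter $\xi'$ applies to every symbol. In (1), replace $g_\xi(N)$ by

$$Wg_\xi(N)+(1-W)g_{\xi'}(N).$$

Since $W$ is independent of $N$, the bias for $\lambda\log\lambda$ is $\bar W\beta+(1-\bar W)\beta'$, where $\beta,\beta'$ are the biases of $g_\xi,g_{\xi'}$.

Consider a symbol with $M>2L\Delta$. Its probability is at least $M/2$ throughout the block. Hence $v\ge L$, $\lambda\le2v^2\Delta$ and $1\le\xi\lambda\le K^2$. From $\mathbb E\binom Nj\le\lambda^j/j!$ we get $|\mathbb EF_N(\zeta)|\le\lambda e^{\lambda|\zeta|}$. The contour with $R^\alpha=\sqrt{\xi\lambda}$ now gives

$$|\beta|\le CK^2e^{C\sqrt{\xi\lambda}}\le CK^2e^{Cv/\ell^2}.$$

Since $v\ge\sqrt K$, Lemma 3 yields $|\bar W\beta|\le1/\xi$ for large $K$.

Every symbol therefore has bias at most $C(1/\xi+\ell M+|1-\bar W|/\xi')$. Lemma 3 also gives $\sum_z|1-\bar W_z|\le C\ell/\Delta$. The bias of the mutual information estimate is thus at most

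$$\frac\varepsilon4+\frac{CK}{\xi L}+\frac{C\ell}{L}+\frac{C\ell^3}{\varepsilon\sqrt K}\le\frac{3\varepsilon}4,$$

provided $C_1$ and $K$ are large enough. Disjoint stretches of length $L+S$ give independent, uniformly bounded estimates. Averaging sufficiently many proves $n^*<\infty$. ∎

## Indistinguishable Tables

Partition a table with even numbers of rows and columns into $2\times2$ *tiles*. Each tile consists of two *half-tiles*, its diagonal and its antidiagonal. Suppose there are $k$ half-tiles. Let $e_i$ be the uniform distribution on the $i$th, and let $U=k^{-1}\sum_ie_i$. We identify a mixture $\sum_iq_ie_i$ with the vector $q$.

Let $\bar q$ be obtained by averaging the two weights within each tile. Given the tile, the row within it is uniform, and so is the column. Expanding the three entropies therefore gives

$$I(q)=I(\text{tile row};\text{tile column})+D_{\rm KL}(q\|\bar q).$$

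Since $U$ is a product distribution, we conclude that

$$D_{\rm KL}(q\|\bar q)\le I(q)\le D_{\rm KL}(q\|U). \tag{7}$$

**Lemma 4.** *For every integer $d\ge1$ there are random mixtures of half-tiles $Q^0,Q^1$ that always satisfy*

$$I(Q^0)\le0.005,\qquad 0.02\le I(Q^1)\le0.5,$$

*and such that, for all $N\le ck/d$,*

$$\bigl\|\mathbb E(Q^0)^{\otimes N}-\mathbb E(Q^1)^{\otimes N}\bigr\|_1\le2k\,2^{-d}\,\mathbf 1\{N>d\}+C\exp\Bigl(-\frac{ck}{d\log(2d)}\Bigr).$$

*Proof.* **Step 1. Matching moments.** Let $A$ be a large constant, and put

$$y_j=Aj^2,\qquad \omega(y)=y(y-1)(y-2)\prod_{j=1}^d(1-y/y_j).$$

Give each root $y$ of $\omega$ the signed weight $\chi(y)=1/\omega'(y)$. By Lagrange interpolation, $\chi$ annihilates all polynomials of degree at most $d+1$. Its negative and positive parts therefore have equal mass. After normalization, they are laws $\nu_0$ and $\nu_1$ whose first $d$ moments agree.

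The weights at $0,1,2$ are $\frac12,-1,\frac12$, each up to $O(1/A)$. The other weights satisfy

$$|\chi(y_j)|=\frac{2(d!)^2}{(d+j)!\,(d-j)!\,(y_j-1)(y_j-2)}\le\frac{3}{y_j^2}\,e^{-j^2/(2d)} .$$

Thus, as $A\to\infty$ and uniformly in $d$,

$$\nu_0\to\delta_1,\qquad\nu_1\to\tfrac12(\delta_0+\delta_2),\qquad\sum_j|\chi(y_j)|\,y_j\log y_j\;e^{j^2/(2d)}\to0 .$$

Put $\psi(w)=w\log w-w+1$, $\theta=1/(2Ad)$ and $\theta'=\theta/\log(Ad^2)$. Both $\theta y_j$ and $\theta'\psi(y_j)$ are at most $j^2/(2d)$. Hence $\mathbb E[we^{\theta w}]\to1$ under both laws, while $\mathbb E[\psi e^{\theta'\psi}]$ tends to $0$ under $\nu_0$ and to $\log2$ under $\nu_1$. Using $e^u\le1+ue^u$, we can fix a universal $A$ such that

$$\mathbb E_{\nu_0}e^{\theta w},\ \mathbb E_{\nu_1}e^{\theta w}\le e^{3\theta/2},\qquad \mathbb E_{\nu_0}e^{\theta'\psi(w)}\le e^{\theta'/200},\qquad \mathbb E_{\nu_1}e^{\theta'\psi(w)}\le e^{3\theta'/4}, \tag{8}$$

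and $2\nu_1(0)\nu_1(2)\ge0.45$.

**Step 2. Separating the levels.** Draw $w_1,\dots,w_k$ independently from one of the two laws. Write $|w|=\sum_iw_i$, and define the possibly signed vector

$$q=\frac{w}{2k}+\Bigl(1-\frac{|w|}{2k}\Bigr)U .$$

If $|w|\le2k$, this is a probability vector, and convexity gives

$$D_{\rm KL}(q\|U)\le\frac1{2k}\sum_iw_i\log\frac{kw_i}{|w|}\le\frac1{2k}\sum_i\psi(w_i).$$

Define a good event for each law.

- Under $\nu_0$: $|w|\le2k$ and $\sum_i\psi(w_i)\le k/100$.
- Under $\nu_1$: $|w|\le2k$, $\sum_i\psi(w_i)\le k$, and at least two fifths of the tiles have weights $\{0,2\}$.

By (8) and Chernoff bounds, each event fails with probability at most $Ce^{-ck/(d\log(2d))}$. Let $Q^0$ and $Q^1$ be $q$ conditioned on the respective good event.

The upper bounds on mutual information follow from (7). On the second good event, $\|q-\bar q\|_1\ge1/5$. Pinsker's inequality and (7) then give $I(Q^1)\ge1/50$.

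**Step 3. Comparing the samples.** Let $N\le k/(6Ad)$. Since $\|q\|_1\le1+(|w|-2k)_+/k$,

$$\|q\|_1^N\le e^{\theta(|w|-2k)_+}\le1+e^{\theta(|w|-2k)}. \tag{9}$$

By (8), the last exponential has mean at most $e^{-\theta k/2}$. This remains true if different coordinates use different laws, or if one coordinate is set to zero. In particular, conditioning on the good event changes $\mathbb Eq^{\otimes N}$ by at most $2\Pr(\text{failure})+e^{-\theta k/2}$ in norm.

It remains to compare the unconditioned expectations. Switch the coordinates from $\nu_0$ to $\nu_1$ one at a time. At coordinate $i$, write

$$q=q^{(i)}+w_i\,\frac{e_i-U}{2k},$$

where $q^{(i)}$ is $q$ with $w_i$ set to zero. Expand $q^{\otimes N}$ in powers of $w_i$. The terms of degree at most $d$ have equal expectations under the two laws, and there are no other terms if $N\le d$.

By (9), the coefficient of degree $j$ has expected norm at most $2\binom Njk^{-j}$. Since $0\le w_i\le Ad^2$, one switch costs at most

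$$2\sum_{j>d}\binom Nj\Bigl(\frac{Ad^2}k\Bigr)^j\le2\sum_{j>d}\Bigl(\frac{eNAd}{k}\Bigr)^j\le2\cdot2^{-d}.$$

Summing over the $k$ coordinates completes the proof. ∎

A sufficiently small discrepancy can be removed altogether by a slight motion of the distribution.

**Lemma 5.** *Let $k\le K$ and $\delta=1/K$. Suppose that*

$$\|\mathbb E(Q^0)^{\otimes L}-\mathbb E(Q^1)^{\otimes L}\|_1\le(2K^2)^{-L}.$$

*For each $\iota\in\{0,1\}$, one can draw indices $i_1,\dots,i_L$ jointly with $Q^\iota$ so that the distributions $Q^\iota_t=(1-\delta)Q^\iota+\delta e_{i_t}$ satisfy*

$$\mathbb E\bigotimes_{t=1}^LQ^0_t=\mathbb E\bigotimes_{t=1}^LQ^1_t .$$

*Proof.* With independent uniform indices, the two laws are $\Lambda_\iota=\mathbb E((1-\delta)Q^\iota+\delta U)^{\otimes L}$. They arise from the original laws through the same Markov kernel. Hence $\|\Lambda_0-\Lambda_1\|_1\le(2K^2)^{-L}$.

For a probability vector $q$, define the linear map $T_qv=(1-\delta)(\sum_iv_i)q+\delta v$ on $\mathbb R^k$. It preserves total mass. Its inverse is

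$$T_q^{-1}v=\delta^{-1}\Bigl(v-(1-\delta)\bigl(\textstyle\sum_iv_i\bigr)q\Bigr),$$

which has operator norm at most $2K$ for $\|\cdot\|_1$.

Keep uniform indices for $\iota=0$. Given $Q^1=q$, draw the indices from

$$U^{\otimes L}+(T_q^{-1})^{\otimes L}(\Lambda_0-\Lambda_1).$$

The second term has mass zero and norm at most $K^{-L}\le k^{-L}$, so this is a probability distribution. Applying $T_q^{\otimes L}$ and averaging over $q$ gives $\Lambda_1+(\Lambda_0-\Lambda_1)=\Lambda_0$. ∎

## Proof of Theorem 3

The tables of Lemma 4 have random mutual information. We now combine them into a slowly moving system whose mutual information is prescribed exactly.

Put $\mu=600\varepsilon\le0.3$. Let $L\le K^2$ be an even integer with $6\mu/L\le\Delta$, to be specified in Step 5. Let $J=1+\lceil\log(8L)/\log1.005\rceil\le C\ell$. Choose masses $\mu_1,\dots,\mu_J$ proportional to $1.005^{-j}$ and summing to $\mu$. Then $\mu_J\le\mu/(8L)$.

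**Step 1. Layout.** By symmetry assume $a\ge b$. Put $f_j=(j^{-2}+J^{-1})/100$, so that $\sum_jf_j<0.03$. For each $j\le J$ take two subtables, labeled $j^+$ and $j^-$, each with $2\lceil af_j\rceil$ rows and $2\lceil bf_j\rceil$ columns. Take also three auxiliary single tiles.

All these components receive disjoint rows. Those with exactly two columns share the first two columns of the full table. Every other component receives columns of its own.

This uses at most $0.12a+4J+6\le a$ rows, since $a\ge\sqrt K$. If some component has its own columns, then $b>50$, and at most $2+0.24b\le b$ columns are used. So the layout fits. The number $k_j$ of half-tiles in $j^\pm$ satisfies

$$k_j\ge cK\max\{j^{-4},\ell^{-2}\},\qquad\text{and hence}\qquad \mu_j/k_j\le C\varepsilon/K . \tag{10}$$

Let $P=\sum_g\pi_gQ_g$, where each $Q_g$ is a mixture of half-tiles of component $g$. Let $G$ be the component of an observation. Let $V$ be its column group, with the shared pair counted as one group.

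The variable $G$ is a function of $x$, and $V$ is a function of $G$ and also of $y$. Given $V$, either $G$ is determined, or $y$ is uniform on the shared pair whatever $G$ is. Therefore $I(G;y)=H(V)$, and the chain rule gives

$$I(P)=H(V)+\sum_g\pi_gI(Q_g). \tag{11}$$

**Step 2. Fading in and out.** Let $s_t=(2/L)\operatorname{dist}(t,L\mathbb Z)$. At time $t$, give $j^+$ mass $\mu_js_t$ and give $j^-$ mass $\mu_j(1-s_t)$.

An *epoch* of a subtable is a stretch of $L$ times that starts when its mass is zero. Its distribution is redrawn at the start of each epoch, including the epoch that contains time 1.

Let $\mu_*$ be the sum of $\mu_j$ over the subtable pairs with their own columns. Then $H(V)=\text{const}+\mu_*h(s_t)$. Give the first auxiliary tile mass $\mu_*$ and half-tile weights $(s_t,1-s_t)$. It contributes $\mu_*(\log2-h(s_t))$ to (11), which cancels the variation of $H(V)$.

**Step 3. Steering toward a target.** Assign each epoch a target $\tau\in\{0.01,0.015\}$. Draw its $J$ distributions $Q_1,\dots,Q_J$ in order, and track

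$$r_j=\sum_{i\le j}\mu_i\bigl(I(Q_i)-\tau\bigr),\qquad r_0=0 .$$

If $r_{j-1}\ge0$, let $Q_j$ be a fresh copy of $Q^0$ from Lemma 4. Otherwise let it be a fresh copy of $Q^1$.

The increment $r_j-r_{j-1}$ lies in $[-\mu_j,-0.005\mu_j]$ in the first case and in $[0.005\mu_j,\mu_j]$ in the second. Since $\mu_{j-1}=1.005\mu_j$, induction gives $|r_j|\le\mu_j$. In particular, $|r_J|\le\mu/(8L)$.

For part 2 of the theorem, hold each $Q_j$ fixed during its epoch. For part 1, replace it by the path from Lemma 5. This changes each entropy by at most $\delta\ell+h(\delta)$. Since $L\le\sqrt K$ in part 1, it changes each mutual information by at most $1/(8L)$.

In both parts, the subtables' contribution to the sum in (11) is

$$\mu\tau_t+R_t,\qquad |R_t|\le\frac\mu{4L},\qquad \tau_t=s_t\tau^++(1-s_t)\tau^-,$$

where $\tau^\pm$ are the targets of the two current epochs.

**Step 4. Making the level exact.** Give the second auxiliary tile mass $\mu/L$. Choose its half-tile weights so that its mutual information is $1/3-LR_t/\mu$, which lies in $[0,\log2]$. At every time, swap its two weights according to a fresh fair coin. Averaged over the coins, its samples are uniform on the tile and independent of everything else.

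Give the third auxiliary tile the remaining mass and the uniform distribution. By (11),

$$I(P_t)=\text{const}+\mu\tau_t,$$

where the constant is deterministic and does not depend on the targets.

For the first system, use target $0.01$ in all epochs. For the second, use $0.015$ in epochs that start after $t_0$, and $0.01$ in the others. Since $0.005\mu=3\varepsilon$, the mutual information is as claimed.

A subtable is redrawn only when it has zero mass. In one step, the subtables together move by at most $\mu(2/L+\delta)$ in total variation. The term $\delta$ occurs only in part 1, where $\delta\le1/L$. The first two auxiliary tiles move by at most $2\mu/L$ and $\mu/L$. The total is at most $6\mu/L\le\Delta$.

**Step 5. Comparing the observations.** The component masses are deterministic and the same in both systems. We may therefore condition on which component is sampled at each time. Reveal the subtable epochs in the order of their construction. Given the earlier tables and their samples, the choice between $Q^0$ and $Q^1$ is determined, and the new table is drawn afresh.

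*Part 1.* Let $L$ be the largest even integer at most $c'\sqrt K/\ell^2$, and take $d=L$. By (10), for small enough $c'$,

$$L\le\frac{ck_j}{d},\qquad C\exp\Bigl(-\frac{ck_j}{d\log(2d)}\Bigr)\le(2K^2)^{-L}.$$

So Lemma 4 with $N=L$ supplies the hypothesis of Lemma 5. For large enough $C_0$ we also have $6\mu/L\le\Delta$.

By Lemma 5, the conditional law of the samples in each subtable epoch is the same for both choices. The observation law therefore does not depend on the targets.

*Part 2.* Let $L$ be the smallest even integer at least $6\mu/\Delta$, and take $d=\lfloor c'D\rfloor$. Let $N_j=\lfloor ck_j/d\rfloor$ be the sample limit in Lemma 4.

The number of samples from $j^\pm$ in one epoch is a sum of independent Bernoulli variables. By (10), its mean is at most $\mu_jL\le Ck_j/D$. For small enough $c'$, this is at most $N_j/6$. A Chernoff bound shows that the number exceeds $N_j$ with probability at most $2^{-N_j}$.

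Both $N_j$ and $k_j/(d\log(2d))$ are at least $cK/(D\ell^3)\ge D$. By Lemma 4, the samples of one subtable epoch can thus be coupled with samples from an independent copy of $Q^0$, with failure probability at most $CKe^{-cD}$.

The first $n$ observations involve at most $2Jn$ subtable epochs. Both systems are therefore within total variation $CnJKe^{-cD}$ of one common law. Since $D\ge C\ell$, the claim follows after decreasing $c$. ∎

## Proof of the Lower Bounds in Theorem 1

Suppose the levels under two random well-regulated systems lie on opposite sides of a gap wider than $2\varepsilon$. An estimator as in Definition 2 then distinguishes them with probability at least $2/3$. So their observation laws must be at total variation distance at least $1/3$.

**Part 1.** Use the layout above with $J=1$. Give one subtable mass $\mu$ and a stationary distribution $Q^0$ or $Q^1$, with $d=\lceil3\ell\rceil$. Put the remaining mass on a uniform auxiliary tile. By (11), the levels are separated by $0.015\mu=9\varepsilon$.

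If $n\le c'K/(\varepsilon\ell)$ for small $c'$, Markov's inequality shows that the subtable receives at most $ck_1/d$ samples with probability at least $0.9$. By Lemma 4, the observation laws are then within $0.1+o(1)$ of each other. Hence $n^*\ge cK/(\varepsilon\ell)$ for every $\Delta\ge0$.

**Parts 2 and 3.** In Theorem 3 take $t_0=-K^2$, so that both systems are well-regulated from time 1, with levels $3\varepsilon$ apart. Its first case gives $n^*=\infty$. Its second gives $n^*\ge e^{cD}/3$ when $C\ell\le D\le\sqrt K/\ell^2$. In the remaining range $c_0\ell\le D\le C\ell$, Part 1 gives $\log n^*\ge c\ell\ge cD$. ∎

## Proof of Theorem 4

**Upper bound.** Condition on the history before a block of length $L$. Let $\hat H$ now denote the plug-in entropy of the block, and let $\bar H=L^{-1}\sum_tH(P_t)$.

Inequality (2) holds along every history. The empirical distribution minimizes the empirical log loss, so

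$$\hat H\le\frac1L\sum_t\log\frac1{Q(z_t)}\le\frac1L\sum_t\log\frac1{P_t(z_t)}+L\Delta .$$

Hence $\mathbb E\hat H\le\mathbb E\bar H+L\Delta$.

In the other direction, there are at most $(e(1+L/K))^K$ histograms, and each is shared by at most $e^{L\hat H}$ sequences. Therefore

$$L\,\mathbb E\bar H\le H(z_1,\dots,z_L)\le L\,\mathbb E\hat H+K\log\bigl(e(1+L/K)\bigr).$$

Both bounds hold for the marginals too, since conditioning on the full past only reduces entropy. The conditional bias of the plug-in mutual information is thus at most

$$3L\Delta+\frac{3K}L\log\bigl(e(1+L/K)\bigr).$$

With $L=\lceil CK\varepsilon^{-1}\log(1/\varepsilon)\rceil$ and the stated bound on $\Delta$, this is at most $\varepsilon/2$. Each block estimate lies in $[0,\ell]$, and its deviation from its conditional mean is a martingale difference. By Chebyshev's inequality, $O(\ell^2/\varepsilon^2)$ blocks suffice.

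**Lower bound.** Use a grid of $\lfloor a/2\rfloor\lfloor b/2\rfloor\ge K/9$ tiles. Give each tile an infinite list of independent fair bits, drawn in advance. Its current bit selects one of its half-tiles. Let $P_t$ be uniform on the union of the selected half-tiles. Whenever an observation falls in a tile, that tile advances to its next bit.

For every choice of lists, this is a feedback system with drift at most $9/K$ and level exactly $\log2$. Averaged over the lists, each observation uses a uniform tile and a bit that has not been used before. The observations are therefore i.i.d. uniform on the grid. This is also the law of a stationary system with level zero, so $n^*_{\rm fb}=\infty$. ∎
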